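\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\LL}{\mathbb L}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\one}{\mathbf 1}
\newcommand{\FAS}{\texttt{FAStEN}}
\newcommand{\Fit}{\mathrm{Fit}}

\title{Robust \FAS: Minimax Estimation and Exact Feature Selection in High-Dimensional Functional Regressions under Fourth Moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Function-on-function regressions often involve many more features than observations, with little control over their tails. Boschi, Testa, Chiaromonte and Reimherr state an oracle theorem for their \FAS{} estimator assuming only fourth moments of the individual principal component scores. Under this moment condition and a sparse eigenvalue condition, we determine the minimax estimation rate up to constants, for every sample size, number of features and sparsity level. The result covers prediction and the $\LL^2$ error of the entire coefficient surfaces. Besides a nonparametric term and a search term, the rate contains a third term, caused by heavy tails, which dominates when many features are active. A convex modification of \FAS{} attains the rate using ordinary sample principal components, with no eigenvalue spacing and no sample splitting. An adaptive version recovers the active set exactly and, after refitting, attains the minimax rate for a known active set. We also show that the unweighted original program can fail even with independent features, and that the number four in the moment condition cannot be lowered in general.
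\end{abstract}

\section{Introduction}

Sparse regression methods look for a few relevant features among a very large number of candidates. The group Lasso \citep{yuan} selects blocks of coefficients, and the Elastic Net \citep{zou} adds a Ridge term that stabilizes the fit. Their sharpest guarantees usually require light-tailed features. When only a few moments are bounded and candidates are numerous, some irrelevant features take enormous values on a handful of observations, and these can mislead the selection \citep{lecue}.

The difficulty is greater for functional features, because the Functional Principal Components (FPCs) that represent each curve are estimated from the same sample. For a single feature, fourth moments of the FPC scores suffice for optimal estimation \citep{hall,imaizumi}. High-dimensional theory, in contrast, has mostly relied on exponential tails \citep{roche,fang,guo,wu}. We consider i.i.d.\ observations from the function-on-function model
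\begin{equation}\label{eq:model}
\cY_i(t)=\sum_{j=1}^p\int_{\mathcal S}\cB_j(t,u)\cX_{ij}(u)\,du+\epsilon_i(t),\qquad i=1,\dots,n.
\end{equation}
The features $\cX_{ij}\in\LL^2(\mathcal S)$ and the errors $\epsilon_i\in\LL^2(\mathcal T)$ are centered, and the errors are independent of the features. The active set $J=\{j:\cB_j\ne0\}$ has at most $p_0$ elements.

\citet{boschi} fit \eqref{eq:model} by \FAS, a weighted group Elastic Net on $K$ response scores and $L$ scores per feature. Let $\alpha$ and $\gamma$ be the decay exponents of the feature eigenvalues and of the coefficients, and put $\kappa=\alpha+2\gamma$. Their oracle theorem assumes fourth moments, eigenvalue spacing, $\gamma>\alpha/2+1$, $p_0L^{\alpha/2+2}=o(\sqrt n)$, and $\log p$ bounded by a power of $n$ below $1/2$. It asserts that inactive features are discarded, and that the retained standardized coefficients have squared error of order
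\begin{equation}\label{eq:old}
(K^3+p_0KL)/n+p_0L^{1-\kappa}.
\end{equation}
(The last term is printed as $p_0L^{-\kappa}$, but its proof arrives at $p_0\sum_{\ell>L}\ell^{-\kappa}$, which has the order shown here.) Optimality is not addressed, and convergence in the original function space is left open.

In this paper we show that the minimax squared error for the entire standardized surfaces is of order
\begin{equation}\label{eq:new}
p_0\min\Big\{1,\ n^{-\frac{\kappa-1}{\kappa}}+\frac{\log(ep/p_0)}{n}+\Big(\frac{p_0^2\log(ep/p_0)}{n}\Big)^{\frac{\kappa-1}{2}}\Big\},
\end{equation}
and we give the corresponding rate in $\LL^2$. This holds for all $n$, all $p\ge p_0$ and all $\gamma>1/2$. We also prove exact selection, with $\log p$ allowed to be $o(n)$ when $p_0$ is bounded. The refitted estimator improves \eqref{eq:old} by removing the term $K^3$ and the factor $K$, and it is minimax optimal. We depart from the original statement in two ways: we restrict the correlations of inactive features, and we robustify the objective function. Section~\ref{sec:limits} shows that the original statement fails without changes of this kind.

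Section~\ref{sec:method} describes the estimator. Section~\ref{sec:oracle} states its properties and compares them with the literature. Section~\ref{sec:limits} examines the necessity of the conditions, and Section~\ref{sec:concl} concludes. Proofs are in the Appendix.

\section{Methodology}\label{sec:method}

\subsection{Standardized FPC representation}\label{sec:fpc}

We identify a surface with its integral operator. The symbol $\|\cdot\|$ denotes the Hilbert norm of a vector or function and the Hilbert--Schmidt norm of an operator, and $(f\otimes g)h=\langle g,h\rangle f$. We drop the index $i$ for a generic observation. Let
\[
\Gamma_j=\EE[\cX_j\otimes\cX_j],\qquad \hat\Gamma_j=\frac1n\sum_i\cX_{ij}\otimes\cX_{ij},
\]
with nonincreasing eigenvalues $\xi_{j\ell}$, $\hat\xi_{j\ell}$ and orthonormal eigenbases $\Xi_{j\ell}$, $\hat\Xi_{j\ell}$. For a truncation level $L$, the standardized sample scores are
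\[
\hat Z_{ij}=\big(\hat\xi_{j\ell}^{-1/2}\langle\cX_{ij},\hat\Xi_{j\ell}\rangle\big)_{\ell\le L}\in\mathbb R^L.
\]
A coefficient block is a linear map $B_{[j]}:\mathbb R^L\to\LL^2(\mathcal T)$. With $e_\ell$ the coordinate vectors, it represents the surface
\begin{equation}\label{eq:surface}
\cA_j=\sum_{\ell\le L}\hat\xi_{j\ell}^{-1/2}(B_{[j]}e_\ell)\otimes\hat\Xi_{j\ell},
\quad\text{so that}\quad
\cA_j\cX_{ij}=B_{[j]}\hat Z_{ij},\quad \|B_{[j]}\|=\|\cA_j\hat\Gamma_j^{1/2}\|.
\end{equation}
The response is not truncated.

\subsection{Robust objective function}

Given a second tuning parameter $\Lambda\ge1$, set $\eta=\sqrt{\Lambda/n}$ and $b^2=L/\eta$. The \emph{excess leverage} of feature $j$ is
\[
g_j=\frac1n\sum_i\big[\|\hat Z_{ij}\|^2-b^2\big]_+ .
\]
It is large when a few curves determine a sample FPC. We \emph{retain} feature $j$ if $\hat\xi_{jL}>0$ and $g_j\le1/4$, and we set $B_{[j]}=0$ otherwise. Define
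\[
\lambda_0^2=\frac{L+\Lambda}{n}+L^{1-\kappa},\qquad
r_0^2=\frac{p_0L+\Lambda}{n}+p_0L^{1-\kappa},\qquad
r_s=r_0+\lambda_0\sqrt s.
\]
Let $T$ be a guess for the active set and $s\le p_0$ a bound on the number of its mistakes. We denote by $\Fit(T,s)$ any minimizer, over the retained blocks, of
\begin{equation}\label{eq:obj}
\begin{gathered}
F(B)=\frac1n\sum_i\rho\Big(\cY_i-\sum_jB_{[j]}\hat Z_{ij}\Big)+\sum_j\omega_j\Big(\lambda_1\|B_{[j]}\|+\frac{\lambda_2}2\|B_{[j]}\|^2\Big),\\
\omega_j=\one\{j\notin T\}+\frac{\tau g_j}{b\lambda_1}.
\end{gathered}
\end{equation}
Here $\rho$ is the Huber loss: $\rho(f)=\|f\|^2/2$ if $\|f\|\le\tau$, and $\rho(f)=\tau\|f\|-\tau^2/2$ otherwise. We take
\[
\tau=2\sigma r_s/\eta,\qquad\lambda_1=A\lambda_0,\qquad0\le\lambda_2\le\lambda_1,
\]
with constants $\sigma$ and $A$ specified in Section~\ref{sec:oracle}. The estimated surfaces $\hat\cB_j$ follow from \eqref{eq:surface}.

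Projecting the blocks onto the span of $\cY_1,\dots,\cY_n$ does not increase $F$, so \eqref{eq:obj} reduces to a finite-dimensional convex program. Moreover, $\rho(f)=\min_o\{\|f-o\|^2/2+\tau\|o\|\}$. Hence it is a group-penalized least squares problem with $n$ additional blocks, as in \citet{she}. Standardized group penalties are studied by \citet{simon}, data-driven penalty weights by \citet{belloni}, and Huber thresholds that depend on the sample size by \citet{sun}.

\subsection{Adaptive scheme}\label{sec:adaptive}

For estimation we use the single program $\Fit(\emptyset,p_0)$. For selection we update the weights, following the multi-stage relaxation of \citet{zhang}. Start from $T=\emptyset$ and $s=p_0$. While $s\ge1$:
\begin{enumerate}[label=(\arabic*),nosep]
\item compute $\hat B=\Fit(T,s)$;
\item replace $T$ by $\{j:\|\hat B_{[j]}\|>4Mr_0\}$ and $s$ by $s/4$, where $M$ is a constant.
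\end{enumerate}
The selected set $\hat J$ is the final $T$. This takes at most $1+\log_4p_0$ fits.

\section{Oracle properties}\label{sec:oracle}

Fix $\alpha>1$, $\gamma>1/2$ and $C_0\ge10\cdot2^\alpha$, and let $\sigma=\sqrt{2C_0}$. The constants $A,M,m_0,c_0$ are chosen in Lemma~\ref{lem:main}. They depend only on $(\alpha,\gamma,C_0)$, as do the generic positive constants $c,C$. Write $Z_{j\ell}=\xi_{j\ell}^{-1/2}\langle\cX_j,\Xi_{j\ell}\rangle$. We denote by $\cP$ the class of models \eqref{eq:model} satisfying the following conditions for all $j$ and $\ell$:
\begin{enumerate}[label=\textbf{\Alph*.}]
\item $\EE Z_{j\ell}^4\le C_0$ and $\EE\|\epsilon\|^2\le C_0$;
\item $C_0^{-1}\ell^{-\alpha}\le\xi_{j\ell}\le C_0\ell^{-\alpha}$;
\item $|J|\le p_0$ and $\|\cB_j\Xi_{j\ell}\|\le C_0\ell^{-\gamma}$;
\item for every square-summable array $v$ involving at most $m_0p_0$ features,
\[
C_0^{-1}\|v\|^2\le\EE\Big(\sum_{j,\ell}v_{j\ell}Z_{j\ell}\Big)^2\le C_0\|v\|^2 .
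\]
\end{enumerate}
Conditions \textbf A--\textbf C follow from the conditions with the same letters in \citet{boschi}, after enlarging the constant. They require no eigenvalue spacing and no assumption on the spectrum of the response. Condition \textbf A concerns individual scores, so linear combinations of scores may have very large kurtosis. Condition \textbf D is a sparse Riesz condition \citep{huang}. It extends their Condition F from the first $L$ scores of the active features to all scores of any small set of features.

For $\theta\in[0,1]$ we use the loss
\[
d_\theta^2(\hat\cB,\cB)=\sum_{j=1}^p\|(\hat\cB_j-\cB_j)\Gamma_j^{\theta/2}\|^2 .
\]
Thus $d_0^2$ is the integrated squared error of the surfaces, and $d_1^2$ is the error on the standardized scale of \eqref{eq:old}, without truncation. Put $\Lambda_*=\log(ep/p_0)$ and
\[
L_*=1\vee\min\Big\{n^{\frac1\kappa},\ \Big(\frac n{\Lambda_*}\Big)^{\frac1{\kappa-1}},\ \frac1{p_0}\Big(\frac n{\Lambda_*}\Big)^{\frac12}\Big\},
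\qquad R_\theta(n,p,p_0)=p_0L_*^{1-2\gamma-\theta\alpha}.
\]
The quantity $R_1$ has the order \eqref{eq:new}.

\begin{theorem}\label{th:minimax}
Let $n\ge1$, $1\le p_0\le p$ and $\theta\in[0,1]$.
\begin{enumerate}[label=(\roman*)]
\item Error bound: if $\Lambda\ge\Lambda_*$, $L\ge1$ and $p_0L\eta\le c_0$, then for every model in $\cP$, with probability at least $1-C(\Lambda^{-1}+n^{-1/\kappa})$, $\Fit(\emptyset,p_0)$ satisfies
\[
d_\theta^2(\hat\cB,\cB)\le Cp_0L^{(1-\theta)\alpha}\Big(\frac{L+\Lambda}n+L^{1-\kappa}\Big).
\]
\item Attainment: for every $\varepsilon\in(0,1)$ there are deterministic $L$ and $\Lambda$, with $L=0$ meaning $\hat\cB=0$, such that
\[
\sup_{\cP}\PP\big[d_\theta^2(\hat\cB,\cB)>C_\varepsilon R_\theta(n,p,p_0)\big]\le\varepsilon .
\]
The tuning does not depend on $\theta$, and $C_\varepsilon$ depends only on $(\varepsilon,\alpha,\gamma,C_0)$.
\item Optimality: every estimator $\tilde\cB$ satisfies
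\[
\sup_{\cP}\PP\big[d_\theta^2(\tilde\cB,\cB)\ge cR_\theta(n,p,p_0)\big]\ge1/4 .
\]
\end{enumerate}
For $\theta=1$, all three statements also hold for the prediction error $\EE\|\sum_j(\hat\cB_j-\cB_j)\cX_j\|^2$, where the expectation is over a new observation.
\end{theorem}

\begin{theorem}\label{th:oracle}
Let $\Lambda\ge\log(ep)$, $L\ge1$ and $p_0L\eta\le c_0$. Consider a model in $\cP$ with $\min_{j\in J}\|\cB_j\Gamma_j^{1/2}\|\ge Cr_0$, for a large enough constant $C$.
\begin{enumerate}[label=(\roman*)]
\item Exact selection: $\PP[\hat J\ne J]\le C(\Lambda^{-1}+n^{-1/\kappa})$.
\item Oracle estimation: let $\hat\cB^R$ be the estimator of Theorem~\ref{th:minimax}(ii), applied to the features in $\hat J$ alone and tuned as if $p=p_0$. Then
\[
\PP\big[d_\theta^2(\hat\cB^R,\cB)>C_\varepsilon R_\theta(n,p_0,p_0)\big]\le\varepsilon+\PP[\hat J\ne J].
\]
\end{enumerate}
\end{theorem}

By Theorem~\ref{th:minimax}(iii), $R_\theta(n,p_0,p_0)$ is optimal even when $J$ is known. Every $L$ allowed by \citet{boschi} has $p_0L\le\sqrt n$ eventually, and for such $L$ we have $R_1(n,p_0,p_0)\le Cp_0(L/n+L^{1-\kappa})$. This gives the improvement over \eqref{eq:old}. With $\Lambda=\log(ep)$ and $L=\lfloor\min\{n^{1/\kappa},c_0/(p_0\eta)\}\rfloor\ge1$, the squared signal strength required in Theorem~\ref{th:oracle} is of order
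\begin{equation}\label{eq:signal}
\frac{\log(ep)}n+p_0n^{-\frac{\kappa-1}\kappa}+p_0\Big(\frac{p_0^2\log(ep)}n\Big)^{\frac{\kappa-1}2},
\end{equation}
and selection is consistent as $n,p\to\infty$. We measure signals on the standardized scale, whereas their Condition E uses unstandardized coefficients, so the two signal conditions are not directly comparable.

The third term in \eqref{eq:new} changes which problems can be solved. For $p=p_0$, it dominates once $p_0\gg n^{1/2-1/\kappa}$. Consistency in $d_1$ is then possible exactly when $p_0=o(n^{(\kappa-1)/(2\kappa)})$. This is the square root of the range suggested by the first term.

Among earlier results, \citet{hall} and \citet{imaizumi} obtain $R_0(n,1,1)=n^{-(2\gamma-1)/\kappa}$ for scalar and functional responses, under eigenvalue spacing and $\gamma>\alpha/2+1$. \citet{peng} use the Huber loss with one functional feature, and \citet{cai} prove selection consistency for fixed $p$. For diverging $p$, \citet{roche} and \citet{fang} give upper bounds under exponential moment conditions. The closest optimality results are those of \citet{guo} and \citet{wu}. They treat scalar responses and reproducing kernel classes, with Gaussian or sub-Gaussian features, and show that refitting after consistent selection attains the minimax prediction rate for a known active set. Theorem~\ref{th:minimax} needs neither light tails nor consistent selection, and it identifies the cost of not knowing the active set.

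For scalar features with few moments, robust sparse estimators are studied by \citet{fan}, \citet{liu} and \citet{zhou}, and sufficient sample sizes that are quadratic in the sparsity appear in the first two. In our setting the quantity $p_0L$ plays the role of the sparsity, and the coordinates themselves must be estimated for each of the $p$ features.

\section{Necessity of the conditions}\label{sec:limits}

Some restriction on inactive features, such as Condition \textbf D, is unavoidable. The conditions of \citet{boschi} allow an inactive feature to be a copy of an active one. Exchanging their coefficients then changes $J$ and $\cB$ but not the law of the data.

Identifiability alone does not repair the original program. The next result adapts the spiky designs of \citet{lecue}. It shows that, with unit weights, selection and estimation consistency can be incompatible.

\begin{proposition}\label{prop:fail}
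Let $p-p_0\ge n^9$, with $n$ large, and fix $J$ with $|J|\le p_0$. There are independent features satisfying \textbf A, \textbf B, \textbf D, with $\xi_{j\ell}=\ell^{-\alpha}$, for which the following holds with probability at least $1-ne^{-n/2}$. Let $X_{[j]}$ be the $n\times L$ matrix of scores $\langle\cX_{ij},\hat\Xi_{j\ell}\rangle$. For all $K,L\ge1$, $Y\in\mathbb R^{n\times K}$, $\lambda_1>0$ and $\lambda_2\ge0$, every minimizer of
\[
\frac12\Big\|Y-\sum_jX_{[j]}B_{[j]}\Big\|^2+\sum_j\Big(\lambda_1\|B_{[j]}\|+\frac{\lambda_2}2\|B_{[j]}\|^2\Big)
\]
either selects an inactive feature or is zero.
\end{proposition}

For $p\ge2p_0$ the first term of \eqref{eq:signal} is necessary, and the third is necessary up to its logarithmic factor. We do not claim that the second is optimal.

\begin{proposition}\label{prop:select}
Let $2\le p_0\le p-7$ and
\[
0<\beta^2\le c\min\Big\{1,\ \frac{\log(p-p_0+1)}n+p_0\Big(\frac{p_0^2}n\Big)^{\frac{\kappa-1}2}\Big\}.
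\]
Every selector $\tilde J$ has $\PP[\tilde J\ne J]\ge1/4$ for some model in $\cP$ with $\min_{j\in J}\|\cB_j\Gamma_j^{1/2}\|\ge\beta$.
\end{proposition}

Finally, Theorem~\ref{th:minimax} cannot hold for all $\gamma$ with fewer than four moments, even for one feature. The obstruction is specific to functional data: an event too rare to be observed can rotate the leading eigenfunction.

\begin{proposition}\label{prop:moments}
Let $p=p_0=1$ and $2<q<4$, and replace $\EE Z_{1\ell}^4\le C_0$ by $\EE|Z_{1\ell}|^q\le C_0$. For every estimator there is a model in this class under which
\[
d_1^2\ge c\,n^{-1+(4/q-1)/(2\alpha+1)}
\]
with probability at least $1/4$. This is of larger order than $R_1(n,1,1)=n^{-1+1/\kappa}$ when $\kappa>(2\alpha+1)q/(4-q)$.
\end{proposition}

\section{Conclusions}\label{sec:concl}

We determined how accurately a sparse function-on-function regression can be estimated when individual FPC scores have four moments. Heavy tails limit the usable number of components per active feature to the order of $p_0^{-1}\sqrt{n/\log(ep/p_0)}$. A group Elastic Net with Huber loss and leverage weights reaches this limit, and its adaptive version has the oracle property.

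Our tuning uses $p_0$ and the constants of the class, and a data-driven choice remains to be developed. The exact selection threshold, between \eqref{eq:signal} and Proposition~\ref{prop:select}, is not settled here, nor are the exact rates below four moments.

\appendix

\section{Upper bounds}

We first prove six Lemmas. The idea is to split each feature into ordinary and large observations. The ordinary ones provide curvature. The Huber loss limits the effect of the large ones to a linear term, which the leverage weights cancel.

Throughout this Section, $\Lambda\ge\Lambda_*$ and $\delta:=p_0L\eta\le c_0\le1/2$, and $p$ serves only as an upper bound on the number of features. Until the end of Lemma~\ref{lem:main}, generic constants do not depend on $A,M,m_0,c_0$. Set $\mu=L^{-\alpha}$ and $m=2\Lambda$, and define
\begin{gather*}
U_{ij}=(\Gamma_j+\mu)^{-1/2}\cX_{ij},\qquad I_{ij}=\one\{6C_0\|U_{ij}\|^2>b^2\},\qquad V_{ij}=(1-I_{ij})U_{ij},\\
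\nu_j=\frac1n\sum_iI_{ij},\qquad H_j=\frac1n\sum_iI_{ij}\|U_{ij}\|^2,\qquad\chi_i=\one\{\|\epsilon_i\|\le\sigma\}.
\end{gather*}
Note that $\|V_{ij}\|\le b$ and $\EE\chi\ge1/2$. With $\Sigma_{jk}=\EE[U_j\otimes U_k]$, let
\[
G_{jk}=\Big\|\frac1n\sum_iV_{ij}\otimes V_{ik}-\Sigma_{jk}\Big\|+\Big\|\frac1n\sum_i\chi_iV_{ij}\otimes V_{ik}-(\EE\chi)\Sigma_{jk}\Big\|.
\]
For $x\in\mathbb R^p$, write $\|x\|_*=\|x\|_2+p_0^{-1/2}\|x\|_1$. The definitions give, for $0\le s\le p_0$,
\begin{equation}\label{eq:ident}
\eta\le\lambda_0\le r_0\le r_s\le2\sqrt{p_0}\lambda_0,\qquad
b\sqrt{p_0}=\frac{\sqrt\delta}\eta,\qquad
\sqrt{p_0}\,\tau b\eta^2=\sqrt{p_0}\,\frac{\tau L\eta}b=2\sigma\sqrt\delta\,r_s .
\end{equation}

We use Talagrand's inequality in the form of \citet{bousquet}, integrated over its tail. Let $W_i$ be i.i.d.\ in a separable Hilbert space, with $\|W\|\le a$, $\EE\|W\|^2\le v$ and $\sup_{\|f\|=1}\EE\langle W,f\rangle^2\le w$. One can always take $w=v$. Then
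\begin{equation}\label{eq:tal}
\Big(\EE\Big\|\frac1n\sum_iW_i-\EE W\Big\|^m\Big)^{1/m}\le C\Big(\sqrt{\frac vn}+\sqrt{\frac{wm}n}+\frac{am}n\Big).
\end{equation}

Lemma~\ref{lem:design} controls the features, and Lemma~\ref{lem:noise} the errors.

\begin{lemma}\label{lem:design}
With probability at least $1-C/\Lambda$, for all $x\in[0,\infty)^p$,
\[
\sum_{j,k}G_{jk}x_jx_k\le C\delta\|x\|_*^2,\qquad
\sum_j\nu_jx_j\le C\sqrt{p_0}\,\eta^2\|x\|_*,\qquad
\sum_{j\in J}H_j^2\le Cp_0L^2\eta^2 .
\]
In particular, $\max_j(G_{jj}+b^2\nu_j)+\max_{j\in J}H_j\le C\delta$.
\end{lemma}

\begin{proof}
We have $\|U_j\|^2=\sum_\ell Z_{j\ell}^2\,\xi_{j\ell}/(\xi_{j\ell}+\mu)$, and the weights sum to at most $CL$ by \textbf B. Minkowski's inequality and \textbf A give $\EE\|U_j\|^4\le CL^2$. Since $b^4=L^2/\eta^2$,
\begin{equation}\label{eq:tails}
\EE I_j\le C\eta^2,\qquad\EE[I_j\|U_j\|]\le Cb\eta^2,\qquad\EE[(I_j+I_k)\|U_j\|\|U_k\|]\le CL\eta,
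\end{equation}
where the last bound uses Cauchy--Schwarz. Hence $\|\EE[V_j\otimes V_k]-\Sigma_{jk}\|\le CL\eta$. Recall that $\chi$ is independent of the features. Apply \eqref{eq:tal} with $(a,v)=(b^2,CL^2)$ and with $(a,v)=(1,C\eta^2)$ to obtain
\[
(\EE G_{jk}^m)^{1/m}\le CL\eta,\qquad(\EE\nu_j^m)^{1/m}\le C\eta^2 .
\]
As $p\le p_0e^{m/2}$, Markov's inequality shows that, with probability at least $1-2e^{-\Lambda}$ and a larger $C$,
\[
\sum_{j,k}G_{jk}^m\le p_0^2(CL\eta)^m,\qquad\sum_j\nu_j^m\le p_0(C\eta^2)^m .
\]
The first two claims follow from H\"older's inequality, because
\[
\|x\|_{m/(m-1)}\le\|x\|_1^{1-2/m}\|x\|_2^{2/m}\le p_0^{1/2-1/m}\|x\|_* .
\]
Next, $\EE H_j\le CL\eta$ and $\mathrm{Var}(H_j)\le CL^2/n=CL^2\eta^2/\Lambda$. Markov's inequality for $\sum_{j\in J}(H_j-\EE H_j)^2$ gives the third claim. The final statement follows by taking coordinate vectors for $x$.
\end{proof}

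Let $\psi(f)=f\min\{1,\tau/\|f\|\}$ be the gradient of $\rho$, and let $D_j=n^{-1}\sum_i\psi(\epsilon_i)\otimes V_{ij}$.

\begin{lemma}\label{lem:noise}
Fix $s\in[pe^{-\Lambda},p_0]$. With probability at least $1-2e^{-\Lambda}$, for all $y\in[0,\infty)^p$,
\[
\sum_j\|D_j\|y_j\le Cr_s\|y\|_2+C\lambda_0\sum_{j\notin J}y_j .
\]
\end{lemma}

\begin{proof}
Independence, $\EE U_j=0$ and \eqref{eq:tails} give $\|\EE D_j\|\le C\tau b\eta^2$. The operator $\EE[V_j\otimes V_j]$ has operator norm at most one. So for every $\Phi$ with $\|\Phi\|=1$, independence gives
\[
\EE\langle\psi(\epsilon),\Phi V_j\rangle^2\le\EE\|\Phi^*\psi(\epsilon)\|^2\le C_0 .
\]
By \eqref{eq:tal} with $(a,v,w)=(\tau b,CL,C_0)$ and by \eqref{eq:ident}, $(\EE\|D_j\|^m)^{1/m}\le u/e$ for some $u=C\lambda_0$. Therefore
\[
\EE[\|D_j\|-u]_+^2\le u^{2-m}\EE\|D_j\|^m\le u^2e^{-2\Lambda}.
\]
With probability at least $1-e^{-\Lambda}$, it follows that $\sum_j[\|D_j\|-u]_+^2\le u^2pe^{-\Lambda}\le Cr_s^2$.

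Now stack the active features into $V_J$ and $D_J$. By \textbf D and \eqref{eq:tails}, the operator norm of $\EE[V_J\otimes V_J]$ is at most $C_0+C\delta$. The same argument, with $(a,v,w)=(\sqrt{p_0}\tau b,Cp_0L,C)$, gives $(\EE\|D_J\|^m)^{1/m}\le Cr_s$. So $\|D_J\|\le Cr_s$ with probability at least $1-e^{-\Lambda}$. Cauchy--Schwarz, applied on $J$ and on its complement, concludes the proof.
\end{proof}

The sample FPCs of inactive features need not be consistent. Lemma~\ref{lem:fpc} shows that the leverage screen nevertheless makes sample and population norms comparable. Let $\hat P_j$ project onto the first $L$ sample FPCs, and let $\hat Q_j$ be the complementary projection.

\begin{lemma}\label{lem:fpc}
On the event of Lemma~\ref{lem:design}, for $c_0$ small enough:
\begin{enumerate}[label=(\roman*),nosep]
\item for all $j$, $\hat\xi_{jL}\ge\mu/(2C_0)$ and $\Gamma_j+\mu\preceq2(\hat\Gamma_j+\mu)$;
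\item every $j\in J$ is retained, with $g_j\le6C_0H_j$, $\hat\xi_{j1}\le C$ and $\hat\xi_{j,L+1}\le2C_0\mu$;
\item if $j$ is retained and $\cA=\cA\hat P_j$, then
\[
c\|\cA\hat\Gamma_j^{1/2}\|\le\|\cA\Gamma_j^{1/2}\|\le\|\cA(\Gamma_j+\mu)^{1/2}\|\le C\|\cA\hat\Gamma_j^{1/2}\| .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Splitting $\hat\Gamma_j$ according to $I_{ij}$ yields
\[
-G_{jj}(\Gamma_j+\mu)\preceq\hat\Gamma_j-\Gamma_j\preceq(G_{jj}+H_j)(\Gamma_j+\mu).
\]
With the min-max principle and \textbf B, this proves (i) and the eigenvalue bounds in (ii). By (i),
\[
\|\hat Z_{ij}\|^2\le3C_0\langle\cX_{ij},(\hat\Gamma_j+\mu)^{-1}\cX_{ij}\rangle\le6C_0\|U_{ij}\|^2 .
\]
Hence $g_j\le6C_0H_j$, which is at most $1/4$ for $j\in J$.

The last inequality in (iii) follows from (i), and the middle one is immediate. For the first, let $B$ be the block representing $\cA$, so that $\|B\|=\|\cA\hat\Gamma_j^{1/2}\|$. Then
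\begin{align*}
\|B\|^2&=\frac1n\sum_i(1-I_{ij})\|\cA\cX_{ij}\|^2+\frac1n\sum_iI_{ij}\|B\hat Z_{ij}\|^2\\
&\le\|\cA\Gamma_j^{1/2}\|^2+G_{jj}\|\cA(\Gamma_j+\mu)^{1/2}\|^2+(g_j+b^2\nu_j)\|B\|^2\\
&\le\|\cA\Gamma_j^{1/2}\|^2+(1/4+C\delta)\|B\|^2 .\qedhere
\end{align*}
\end{proof}

Lemma~\ref{lem:bias} bounds the truncation error $y_j^*=\|\cB_j\hat Q_j(\Gamma_j+\mu)^{1/2}\|$ without eigenvalue spacing.

\begin{lemma}\label{lem:bias}
On the event of Lemma~\ref{lem:design}, except for a set of probability at most $C(\Lambda^{-1}+n^{-1/\kappa})$, we have $\|y^*\|_*\le Cr_0$.
\end{lemma}

\begin{proof}
Fix $j\in J$ and omit it from the notation. By Lemma~\ref{lem:fpc}, $\hat Q(\Gamma+\mu)^{1/2}$ has operator norm at most $C\sqrt\mu$. In particular, $y^*\le C\sqrt\mu\|\cB\hat Q\|$.

Let $\ell_0=\lfloor(4C_0^2)^{-1/\alpha}L\rfloor$. For $\ell\le\ell_0$ we have $\xi_\ell\ge4C_0\mu\ge2\hat\xi_{L+1}$, and so
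\[
\frac{\xi_\ell}2\|\hat Q\Xi_\ell\|\le\|(\hat\Gamma-\xi_\ell)\hat Q\Xi_\ell\|=\|\hat Q(\hat\Gamma-\Gamma)\Xi_\ell\|\le C\sqrt{\mu\xi_\ell}\,E_\ell .
\]
Here $E_\ell=\|n^{-1}\sum_iZ_{i\ell}U_i-\EE[Z_\ell U]\|$, and $\EE E_\ell^2\le CL/n$ by Cauchy--Schwarz. Splitting $\cB$ at $\ell_0$ and using \textbf C gives
\[
\|\cB\hat Q\|\le CL^{1/2-\gamma}+CW,\qquad W=\sum_{\ell\le L}\ell^{-\gamma}(\ell/L)^{\alpha/2}E_\ell .
\]
Put $\bar\gamma=\min\{\gamma,3/2\}$. Since $\alpha/2-\bar\gamma>-1$, Minkowski's inequality gives $\EE W^2\le CL^{3-2\bar\gamma}/n$. As $L^2/n\le1/\Lambda$, we obtain
\[
\mu\EE W^2\le C\big(n^{-1}+L^{1-\kappa}/\Lambda\big).
\]
Also $r_0^2\ge p_0\max\{n^{1/\kappa-1},L^{1-\kappa}\}$. By Markov's inequality, $\mu\sum_{j\in J}W_j^2\le r_0^2$ outside a set of the stated probability. Finally, $y^*$ is supported on $J$, so $\|y^*\|_*\le2\|y^*\|_2\le Cr_0$.
\end{proof}

The next Lemma extends \textbf D to arrays that are not sparse. It is Maurey's sampling argument, as in the transfer principle of \citet{oliveira}.

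\begin{lemma}\label{lem:transfer}
For fixed surfaces $\cA_j$, with $z_j=\|\cA_j\Gamma_j^{1/2}\|$,
\[
C_0^{-1}\|z\|_2^2-\|z\|_*^2/m_0\le\EE\Big\|\sum_j\cA_j\cX_j\Big\|^2\le2C_0\|z\|_*^2 .
\]
\end{lemma}

\begin{proof}
Let $Q_1(\cA)$ be the middle term and $Q_2(\cA)=\|z\|_2^2$. Summing \textbf D over a basis of $\LL^2(\mathcal T)$ gives $C_0^{-1}Q_2\le Q_1\le C_0Q_2$ on arrays with at most $k=m_0p_0$ nonzero blocks.

Assume $z\ne0$. Draw $j$ with probability $z_j/\|z\|_1$, and form the array whose only nonzero block is $\|z\|_1\cA_j/z_j$, in position $j$. It has mean $\cA$, and both quadratic forms equal $\|z\|_1^2$ on it. The average $\cA'$ of $k$ independent copies therefore satisfies
\[
Q(\cA)\le\EE Q(\cA')\le Q(\cA)+\|z\|_1^2/k,\qquad Q\in\{Q_1,Q_2\}.
\]
Apply the sparse comparison to $\cA'$ and take expectations.
\end{proof}

We can now analyze one fit. Let $B^*_{[j]}$ be the block representing $\cB_j\hat P_j$.

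\begin{lemma}\label{lem:main}
There are constants $A,M,c_0$ and an integer $m_0$ with the following property. On the events of Lemmas~\ref{lem:design}, \ref{lem:noise} and~\ref{lem:bias}, for every $T$ with $|T\triangle J|\le s$, the objective \eqref{eq:obj} has a minimizer. For every minimizer $B$, the vector $x_j=\|B_{[j]}-B^*_{[j]}\|$ satisfies $\|x\|_*\le Mr_s$.
\end{lemma}

\begin{proof}
Write $r=r_s$ and take $A,M\ge1$. The point $B^*$ is feasible by Lemma~\ref{lem:fpc}(ii). Since $F$ is convex and continuous, it suffices to show that $F(B)>F(B^*)$ for every feasible $B$ with $\|x\|_*=Mr$. Fix such a $B$, with surfaces $\cA_j$, and set
\[
\Theta_j=(\cA_j-\cB_j)(\Gamma_j+\mu)^{1/2},\qquad y_j=\|\Theta_j\|,\qquad z_j=\|(\cA_j-\cB_j)\Gamma_j^{1/2}\| .
\]
Lemmas~\ref{lem:fpc}(iii) and~\ref{lem:bias} give
\begin{equation}\label{eq:xyz}
cx_j-y_j^*\le z_j\le y_j\le Cx_j+y_j^*,\qquad\|y\|_*\le CMr .
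\end{equation}
The $i$-th residual is $\epsilon_i-\Theta U_i$, where $\Theta U_i=\sum_j\Theta_jU_{ij}$. Put
\[
\cL_U(B)=\frac1n\sum_i\{\rho(\epsilon_i-\Theta U_i)-\rho(\epsilon_i)\},
\]
and define $\cL_V(B)$ in the same way with $V$ in place of $U$.

\emph{Large observations.} For $j\in J$ we use $I_{ij}\|U_{ij}\|\le CI_{ij}\|U_{ij}\|^2/b$. For $j\notin J$ we use $\Theta_jU_{ij}=B_{[j]}\hat Z_{ij}$ and $\|\hat Z_{ij}\|\le b+[\|\hat Z_{ij}\|^2-b^2]_+/b$. Since $\rho$ is $\tau$-Lipschitz,
\begin{equation}\label{eq:large}
\begin{split}
|\cL_U(B)-\cL_V(B)|&\le\frac{C\tau}b\sum_{j\in J}H_jy_j+\tau\sum_{j\notin J}\Big(b\nu_j+\frac{g_j}b\Big)x_j\\
&\le CMr^2+\frac\tau b\sum_{j\notin J}g_jx_j,
\end{split}
\end{equation}
by Lemma~\ref{lem:design} and \eqref{eq:ident}.

\emph{Curvature.} By \eqref{eq:ident}, $\sigma\le\tau/2$. Also
\[
\|\Theta V_i\|\le b\|y\|_1\le CM\sqrt\delta\,r/\eta\le\tau/2,
\]
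provided $c_0$ is small in terms of $M$. So whenever $\chi_i=1$, both $\epsilon_i$ and $\epsilon_i-\Theta V_i$ lie where $\rho$ is quadratic. Using convexity for the other observations,
\[
\cL_V(B)\ge-\sum_j\|D_j\|y_j+\frac1{2n}\sum_i\chi_i\|\Theta V_i\|^2 .
\]
Hold $\Theta$ fixed in the expectation below. Lemmas~\ref{lem:design} and~\ref{lem:transfer} and \eqref{eq:xyz} give
\begin{align*}
\frac1n\sum_i\chi_i\|\Theta V_i\|^2&\ge\frac12\EE\|\Theta U\|^2-\sum_{j,k}G_{jk}y_jy_k\\
&\ge c\|x\|_2^2-Cr^2-C(\delta+m_0^{-1})M^2r^2 .
\end{align*}
We require $c_0+m_0^{-1}\le1/M$. Lemma~\ref{lem:noise} then yields
\begin{equation}\label{eq:curv}
\cL_V(B)\ge c\|x\|_2^2-C\lambda_0\sum_{j\notin J}x_j-CMr^2 .
\end{equation}

\emph{Loss at $B^*$.} At $B^*$ the vector $y$ equals $y^*$, which is supported on $J$. Since $\psi$ is $1$-Lipschitz, $\rho(f-h)-\rho(f)\le-\langle\psi(f),h\rangle+\|h\|^2/2$. Together with the first line of \eqref{eq:large} and the preceding Lemmas, this gives
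\begin{equation}\label{eq:star}
\cL_U(B^*)\le\sum_{j\in J}\Big(\|D_j\|+\frac{C\tau}bH_j\Big)y_j^*+C\|y^*\|_*^2\le Cr^2 .
\end{equation}

\emph{Penalty.} Over $j\notin J$, the penalty at $B$ exceeds that at $B^*$ by at least
\[
\sum_{j\notin J}\Big(\lambda_1+\frac{\tau g_j}b\Big)x_j-\lambda_1\sqrt s\,\|x\|_2 .
\]
For $j\in J$ we have $\|B^*_{[j]}\|\le\hat\xi_{j1}^{1/2}\|\cB_j\|\le C$. By convexity and $\lambda_2\le\lambda_1$, the penalty over $J$ decreases by at most
\[
C\lambda_1\sum_{j\in J}\omega_jx_j\le C\lambda_1\sqrt s\,\|x\|_2+\frac{C\tau}b\sum_{j\in J}H_jx_j\le CAr\|x\|_2+CMr^2 .
\]

\emph{Conclusion.} Combine these two bounds with \eqref{eq:large}--\eqref{eq:star}. The terms containing $g_j$, $j\notin J$, cancel. If $M\ge A^2$, Young's inequality absorbs the term $CAr\|x\|_2$ and leaves
\[
F(B)-F(B^*)\ge c_1\|x\|_2^2+(A-C_1)\lambda_0\sum_{j\notin J}x_j-C_1Mr^2,
\]
where $c_1$ and $C_1\ge1$ depend only on $(\alpha,\gamma,C_0)$. Choose $A=6C_1$, then $M>\max\{A^2,16C_1/c_1\}$, and then $m_0$ and $c_0$ as required above.

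If $\|x\|_2\ge Mr/4$, the first term exceeds $C_1Mr^2$. Otherwise,
\[
\sum_{j\notin J}x_j\ge\sqrt{p_0}(Mr-2\|x\|_2)\ge\sqrt{p_0}Mr/2 .
\]
Since $\sqrt{p_0}\lambda_0\ge r/2$, the second term is then at least $5C_1Mr^2/4$. In both cases $F(B)>F(B^*)$.
\end{proof}

\subsection{Theorem~\ref{th:minimax}(i) and (ii)}

\begin{proof}
Apply Lemma~\ref{lem:main} with $T=\emptyset$ and $s=p_0\ge pe^{-\Lambda}$. As in \eqref{eq:xyz}, the minimizer has $\|z\|_*\le\|y\|_*\le C\sqrt{p_0}\lambda_0$. Since $\xi^\theta\le\mu^{\theta-1}(\xi+\mu)$ for $\xi>0$, we have $d_\theta^2\le\mu^{\theta-1}\|y\|_2^2$. This proves (i), and Lemma~\ref{lem:transfer} gives the same bound for prediction.

For (ii), let $a=\max\{1,2C/\varepsilon\}$, with $C$ as in (i). Take $\Lambda=a\Lambda_*$ and $L=\lfloor c_0L_*/a\rfloor$. If $L=0$, then $L_*<a/c_0$, and the zero estimator has loss at most $Cp_0\le C_\varepsilon R_\theta$.

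If $L\ge1$, then $L_*>a\ge1$, so $L_*$ equals the minimum in its definition. It follows that
\[
p_0L\eta\le c_0,\qquad n^{-1/\kappa}\le1/a,\qquad (L_*+\Lambda_*)/n\le2L_*^{1-\kappa}.
\]
As $L\ge c_0L_*/(2a)$, part (i) gives the claim.
\end{proof}

\subsection{Theorem~\ref{th:oracle}}

\begin{proof}
The scheme uses at most $\Lambda$ deterministic values of $s$, all in $[1,p_0]\subset[pe^{-\Lambda},p_0]$. Since $2\Lambda e^{-\Lambda}\le C/\Lambda$, the conclusion of Lemma~\ref{lem:main} holds for all of them with the stated probability. It holds simultaneously for all admissible $T$, so $T$ may depend on the data.

For $j\in J$, Lemmas~\ref{lem:fpc} and~\ref{lem:bias} and the signal condition give
\[
\|B^*_{[j]}\|\ge c\big(\|\cB_j\Gamma_j^{1/2}\|-y_j^*\big)\ge8Mr_0 .
\]
Suppose that $|T\triangle J|\le s$, as is the case initially, and let $T'$ be the updated set. Every $j\in T'\triangle J$ has $x_j\ge4Mr_0$. Using $\lambda_0\le r_0$ and $s\ge1$,
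\[
|T'\triangle J|\le\frac{M^2r_s^2}{16M^2r_0^2}\le\frac{(1+\sqrt s)^2}{16}\le\frac s4 .
\]
At termination $|\hat J\triangle J|<1$, which proves (i).

On $\{\hat J=J\}$, the refit equals the estimator computed from the fixed set of features $J$. Theorem~\ref{th:minimax}(ii) applies to that estimator with $p=p_0$, which proves (ii).
\end{proof}

\section{Lower bounds}

We use two standard facts \citep[see][Chapter 2]{tsybakov}.

\emph{Fano's inequality.} If $H\ge8$ laws have pairwise Kullback--Leibler divergences at most $\frac13\log H$, then every rule for identifying the law has average error probability at least $1/3$.

\emph{Gilbert--Varshamov codes.} Over an alphabet of size $Q\ge2$, there are at least $\max\{Q,Q^{k/16}\}$ words of length $k$ that differ pairwise in at least $k/4$ positions. Indeed, constant words give $Q$. A greedy choice gives $Q^{k/16}$, because a Hamming ball of radius $k/4$ has uniform measure at most $\min\{e^{-k/8},2^kQ^{-3k/4}\}\le Q^{-k/16}$.

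An estimator whose error is less than half the minimal separation identifies the true hypothesis. Lower bounds for identification therefore give lower bounds for estimation.

In all constructions the error is Gaussian, and its covariance has a unit eigenfunction $\Upsilon$ with eigenvalue one. Except in Proposition~\ref{prop:moments}, we fix a basis $(\Xi_\ell)$ and take
\[
\cX_j=\sum_\ell\ell^{-\alpha/2}Z_{j\ell}\Xi_\ell,\qquad\cB_j=\Upsilon\otimes\sum_\ell\ell^{\alpha/2}v_{j\ell}\Xi_\ell ,
\]
so that $\cY=\langle v,Z\rangle\Upsilon+\epsilon$. Scores that are not otherwise specified are independent standard Gaussians. The decay in \textbf C holds if $|v_{j\ell}|\le\ell^{-\kappa/2}$. When all scores are uncorrelated, the prediction error equals $d_1^2$, and the divergence between two samples is $n\|v-v'\|^2/2$. We call $\{L+1,\dots,2L\}$ the \emph{band}. Arrays supported on the band satisfy $d_\theta^2\ge L^{(1-\theta)\alpha}\|v-v'\|^2$.

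\subsection{Theorem~\ref{th:minimax}(iii)}

\begin{proof}
Let $N=\lfloor p/p_0\rfloor$, so that $\log(2N)\asymp\Lambda_*$. We have $L_*=\min\{L_1,L_2\}$, where
\[
L_1=1\vee\min\{n^{1/\kappa},(n/\Lambda_*)^{1/(\kappa-1)}\},\qquad L_2=1\vee p_0^{-1}\sqrt{n/\Lambda_*}.
\]
It suffices to prove the bound with each of $L_1$ and $L_2$ in place of $L_*$.

\emph{The bound with $L_1$.} Take $L=\lceil48L_1\rceil$, so that $nL^{1-\kappa}\le L+\Lambda_*$. Form $p_0$ disjoint groups of $N$ features. A letter consists of a position within a group and a sign vector from a binary code of length $L$. There are $Q\ge N2^{L/16}\ge8$ letters. Take a code of length $p_0$ over this alphabet. It has $H\ge8$ words, with $\log H\ge cp_0(L+\Lambda_*)$.

A word defines $v$ as follows. In each group, the indicated feature receives on the band the indicated signs, multiplied by $h=c'(2L)^{-\kappa/2}$. Distinct words satisfy
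\[
p_0Lh^2/4\le\|v-v'\|^2\le4p_0Lh^2 .
\]
The divergences are at most $2c'^2p_0(L+\Lambda_*)$, which is below $\frac13\log H$ for a small constant $c'$. The squared separation in $d_\theta$ is at least $cp_0L^{1-2\gamma-\theta\alpha}$, and Fano's inequality applies.

\emph{The bound with $L_2$.} Put
\[
\pi=\min\Big\{1,\frac{\log(2N)}{2n}\Big\},\qquad L=\lceil\pi^{-1/2}/p_0\rceil\asymp L_2,\qquad d=p_0L,
\]
and let $u=d^{-1/2}(1,\dots,1)\in\mathbb R^d$. Form $N$ disjoint groups of $p_0$ features. The $d$ band scores of group $k$ are
\[
O_k-\langle u,O_k\rangle u+W_ku,\qquad W_k=\pi^{-1/2}\zeta\varsigma_k .
\]
Here the $O_k$ are standard Gaussian vectors, the $\varsigma_k$ are random signs, and $\zeta$ is a Bernoulli$(\pi)$ variable shared by all groups. All of these are independent. The scores are uncorrelated with unit variance, and their fourth moments are at most $3+6+(d^2\pi)^{-1}\le10$. Thus \textbf A, \textbf B and \textbf D hold.

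Consider the $2N$ hypotheses in which $v=\pm\sqrt d\,(2L)^{-\kappa/2}u$ on the band of one group $k$, and $v=0$ elsewhere. They satisfy \textbf C, and their squared separation in $d_\theta$ is at least $cp_0L^{1-2\gamma-\theta\alpha}$. The signal $\langle v,Z\rangle$ equals $\pm\sqrt d\,(2L)^{-\kappa/2}W_k$. It vanishes when $\zeta=0$, and has a fixed absolute value when $\zeta=1$.

Condition on all features and errors, whose joint law does not depend on the hypothesis. As the hypothesis varies, the data take at most $2^{\sum_i\zeta_i}$ values. Any rule is therefore correct for at most that many hypotheses. Its average probability of success is at most
\[
\frac{\EE\,2^{\sum_i\zeta_i}}{2N}=\frac{(1+\pi)^n}{2N}\le(2N)^{-1/2}<\frac34 .\qedhere
\]
\end{proof}

\subsection{Proposition~\ref{prop:fail}}

\begin{proof}
Let all scores be independent random signs, except the first score of each inactive feature. Take that score to be
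\[
(\varsigma+n^2\zeta\varsigma')/\sqrt{1+n^{-4}},
\]
with random signs $\varsigma,\varsigma'$ and $\zeta\sim\mathrm{Bernoulli}(n^{-8})$, all independent within and across features. Its variance is one and its fourth moment is at most $8$. Call a curve spiked if $\zeta=1$. Spiked curves have norm at least $n^2/2$, and all other curves have norm at most $C$.

A given inactive feature is spiked at observation $i$ alone with probability at least $n^{-8}/2$. Hence, with probability at least $1-ne^{-n/2}$, every $i$ has such a feature $j$. Its first sample scores $a_1,\dots,a_n$ satisfy $|a_k|\le C$ for $k\ne i$, and $\sum_ka_k^2=n\hat\xi_{j1}\ge n^4/4$. So $|a_i|\ge n^2/3$ for large $n$.

Suppose that a minimizer selects no inactive feature, and let $R$ be its residual matrix, with rows $R_k$. Choose $i$ to maximize $\|R_i\|$. The Karush--Kuhn--Tucker conditions for the corresponding spiked feature give
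\[
\lambda_1\ge\Big\|\sum_ka_kR_k\Big\|\ge(n^2/3-Cn)\|R_i\| .
\]
Every active $j$ then has $\|X_{[j]}^TR\|\le Cn\|R_i\|<\lambda_1$, which forces $B_{[j]}=0$.
\end{proof}

\subsection{Proposition~\ref{prop:select}}

\begin{proof}
It suffices to treat the two terms separately, with $\beta\le1$. In every hypothesis, set $v_{j1}=\beta$ for $j<p_0$.

For the first term, also set $v_{k1}=\beta$ for one index $k\in\{p_0,\dots,p\}$. These hypotheses have distinct active sets and pairwise divergence $n\beta^2$. Fano's inequality applies when $n\beta^2\le\frac13\log(p-p_0+1)$.

For the second term, let $\pi=1/(2n)$, $L=\lceil\sqrt{2n}/(p_0-1)\rceil$ and $d=(p_0-1)L$. Define $u$, $O$ and $W=\pi^{-1/2}\zeta\varsigma$ as in the proof of Theorem~\ref{th:minimax}(iii). Let the band scores of the first $p_0-1$ features be
\[
O-\langle u,O\rangle u+u(Z_{p_0,1}+W)/\sqrt2 .
\]
Within each feature the scores are uncorrelated with unit variance. Their fourth moments are at most $10$, and the joint covariance has spectrum in $[1-2^{-1/2},1+2^{-1/2}]$. So \textbf A, \textbf B and \textbf D hold.

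Under the first hypothesis, put $v=\sqrt2\beta u$ on these band scores, and leave feature $p_0$ inactive. Under the second, put $v=0$ on the band and $v_{p_0,1}=\beta$. Both satisfy \textbf C if $2\beta^2\le d(2L)^{-\kappa}$, and
\[
d(2L)^{-\kappa}\ge c\min\{1,p_0(p_0^2/n)^{(\kappa-1)/2}\}.
\]
The two samples coincide when every $\zeta_i$ is zero, which has probability at least $1/2$. As the active sets differ, the two error probabilities sum to at least $1/2$.
\end{proof}

\subsection{Proposition~\ref{prop:moments}}

\begin{proof}
Put $\pi=1/(10n)$, $h=\pi^{1-2/q}$ and $L=\lceil48n^{(4/q-1)/(2\alpha+1)}\rceil$, so that $nh^2\asymp L^{2\alpha+1}$. Fix a basis $(\phi_\ell)$. Let $\Gamma_0$ have eigenfunctions $\phi_\ell$, with eigenvalue $L^{-\alpha}$ on the band and $\ell^{-\alpha}$ elsewhere. For a sign vector $\varsigma$ in a binary code of length $L$, set
\[
u=L^{-1/2}\sum_{\ell\le L}\varsigma_\ell\phi_{L+\ell},\qquad w=\phi_1+L^{-\alpha/2}u .
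\]
Distinct codewords have $1\le\|u-u'\|^2\le4$.

Draw $\cX$ from $N(0,\Gamma_0)$ with probability $1-\pi$, and otherwise set $\cX=\pm\pi^{-1/q}w$ with a random sign. Its covariance is $\Gamma=(1-\pi)\Gamma_0+h\,w\otimes w$. For all $f$ we have $\langle w,f\rangle^2\le2\langle\Gamma_0f,f\rangle$, and hence
\[
0.9\,\Gamma_0\preceq\Gamma\preceq3\Gamma_0,\qquad\EE|\langle\cX,f\rangle|^q\le10\langle\Gamma f,f\rangle^{q/2}.
\]
So \textbf B and the moment condition hold, while \textbf D is automatic for $p=1$.

The plane spanned by $\phi_1$ and $u$ is invariant under $\Gamma$. It contains the leading eigenfunction $\Xi_1=\phi_1\cos\varphi+u\sin\varphi$, where
\[
\tan2\varphi=\frac{2hL^{-\alpha/2}}{(1-\pi+h)(1-L^{-\alpha})}.
\]
Thus $\varphi\asymp hL^{-\alpha/2}$ does not depend on the codeword. Take $\cB=c'\,\Upsilon\otimes\Xi_1$, which satisfies \textbf C for every $\gamma$. For distinct codewords,
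\[
\|(\cB-\cB')\Gamma_0^{1/2}\|^2\asymp c'^2h^2L^{-2\alpha}\asymp c'^2L/n .
\]

With probability at least $0.9$, all $n$ curves come from the Gaussian component. Conditionally on this event, the design has law $N(0,\Gamma_0)$ under every hypothesis, and the divergences are at most $Cc'^2L$. There are at least $2^{L/16}\ge8$ hypotheses, so Fano's inequality applies for small $c'$. Since $\Gamma\succeq0.9\,\Gamma_0$, every estimator has $d_1^2\ge cL/n$ with probability at least $0.9/3>1/4$ under one of them.
\end{proof}

\end{document}
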